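# The Limits of γ-Pursuit: A Complexity Phase Transition in Graph Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We establish a computational barrier for Graph Normalization (GN), the dynamical system proposed by Guigues for the Maximum Weight Independent Set (MWIS) problem. GN descends a quadratic energy with Hessian $I+\gamma A$. It is run by *γ-pursuit*, which raises $\gamma$ through the binarization threshold $\gamma=1$ in order to track a minimum from the more convex landscapes below it. We prove that local optimization is harder on these landscapes than on the final one. For $\gamma\ge1$, a greedy pass finds a stable fixed point. For **every** fixed $\gamma\in(0,1)$, finding one is PLS-complete, and finding a local minimum of the weight-tilted Motzkin-Straus form is PLS-hard. At $\gamma=0.9$, where the published schedule starts, it is PLS-hard even to get within $1/2$ of a stable fixed point in each coordinate. The convex end of the pursuit is also sharp: PLS-completeness holds within any fixed factor $1+\varepsilon$ of the convexity threshold, on unweighted graphs of bounded degree. The same lower bounds apply to stable equilibria of network games with strategic substitutes.

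## 1 Introduction

The Maximum Weight Independent Set problem asks for a heaviest set of pairwise non-adjacent nodes in a graph. Its continuous formulations go back to Motzkin and Straus [2], and include the weighted program of Gibbons et al. [3] and the regularized program of Bomze [4]. Their global optima are NP-hard to compute, so the dynamical systems built on them aim at good local optima.

Guigues [1] recently analyzed such a system, Weighted Regularized Graph Normalization (WRGN). It decreases an energy controlled by one parameter $\gamma$. The energy is convex for small $\gamma$, and for $\gamma>1$ its local minima are maximal independent sets. To reach a good one, γ-pursuit increases $\gamma$ gradually and tries to follow a minimum along the way. The experiments of [1] use 1,000 iterations from $\gamma=0.9$ to $\gamma=1.5$, but the convergence theorem gives no running time. The natural improvement would be a schedule, a warm start or an accelerated update that provably stays near a local minimum in polynomial time.

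The standard measure for such questions is the class PLS of local search problems [5], for which Local Max-Cut is complete [6]. For general quadratic programs, local minima are NP-hard to find [7]. Finding first-order points is CLS-complete on a box [8], on a simplex [9], and with polynomially bounded coefficients [10]. Finding approximate second-order points of general smooth functions under constraints is PLS-complete [11]. All these reductions choose the objective freely. They do not settle the GN energy, whose Hessian has a single coupling strength and whose weights enter only the linear term. Indeed, for $\gamma>1$ this energy has an NP-hard global minimum but an easy local one.

The same energy appears in economics as the potential of the network games of Bramoullé, Kranton and D'Amours [12], who identified the role of the least eigenvalue. Chadha and Kulkarni [13] studied its clique-supported equilibria for $\gamma$ slightly below $1$, and Misiak and Dziubiński [14] studied the speed of best-response dynamics. To our knowledge, the complexity of finding a stable equilibrium has not been determined.

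In this paper, we show that the improvement above is impossible unless all of PLS is solvable in polynomial time. Our main result is that $\gamma=1$ is an exact computational threshold: finding a stable fixed point is easy at or above it, and PLS-complete at every fixed value below it. We then show that hardness can begin arbitrarily soon after convexity is lost, even without weights.

## 2 Stable States: Definition and Basic Properties

We follow the notation of [1]. Let $A$ be the adjacency matrix of a simple graph on $n$ nodes, $\lambda_{\min}$ its least eigenvalue, and $N(i)$ the neighborhood of $i$. The weights $w$ are given through the *bias* $v=\sqrt w$, a positive rational vector. The symbols $\odot$ and $\oslash$ denote componentwise product and division, and $B_S$ is the principal submatrix of $B$ on $S$.

Put $B=I+\gamma A$. The native state is $x\in[0,1]^n$. In the weighted state $y=v\odot x$, the WRGN map and its energy are

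$$y\mapsto v\odot y\oslash By,\qquad \mathcal E(y)=\tfrac12y^TBy-v^Ty .$$

**Definition 1 (Stable State).** A vector $y\ge0$ with support $S$ is a **stable state** of $(B,v)$ if

- **(S1)** $By\ge v$, with equality on $S$;
- **(S2)** $B_S$ is positive semidefinite.

We write $\mathrm{STABLE}(\gamma)$ for the problem of finding a stable state of $(I+\gamma A,v)$, given $A$ and $v$.

The definition admits marginally stable points, which only strengthens our lower bounds. It has three basic properties.

**i) Dynamics:** The stable states are exactly the fixed points of WRGN whose Jacobian has spectral radius at most $1$. As in [1], the Jacobian at a fixed point is block triangular. Its eigenvalues are $v_i/(By)_i$ for $i\notin S$, and $1-\mu$ for the eigenvalues $\mu$ of $\operatorname{diag}(x_S)B_S$. This last matrix is non-negative and fixes $y_S>0$, so $|\mu|\le1$. It is also similar to a matrix congruent to $B_S$, so the $\mu$ are real, and they are all non-negative exactly when (S2) holds.

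**ii) Landscape:** Every local minimum of $\mathcal E$ on $\mathbb R^n_+$ is a stable state. Now let $\mathcal Q(r)=r^TBr$ on the weight-tilted simplex $\{r\ge0:v^Tr=1\}$. We have $\mathcal E(tr)\ge-1/(2\mathcal Q(r))$, with equality at $t=1/\mathcal Q(r)$. Hence every local minimum $r$ of $\mathcal Q$ gives the stable state $r/\mathcal Q(r)$.

**iii) Existence:** On $\mathbb R^n_+$ we have $\mathcal E(y)\ge\frac12\|y\|^2-v^Ty$. A global minimum, and thus a stable state, always exists.

## 3 A Complexity Phase Transition at γ = 1

We first record the routine upper bounds (proof in Appendix A):

**Theorem 1 (Tractable Regimes).** *For rational $\gamma>0$, $\mathrm{STABLE}(\gamma)$ is in PLS. It is solvable in polynomial time if $\gamma\ge1$, and on graphs with $\gamma|\lambda_{\min}|\le1$.*

These are the two ends of the pursuit. To study what lies between them we use *Local Max-Cut*: given a graph with non-negative integer edge weights, find a cut that no single vertex move improves. This problem is PLS-complete [6]. We prove in Appendix B:

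**Theorem 2 (Hardness below the Binarization Threshold).** *Fix rationals $0<\gamma_0\le\gamma_1<1$. From any instance of Local Max-Cut one can build in polynomial time a weighted graph with the following property. For every $\gamma\in[\gamma_0,\gamma_1]$ and every stable state $y$ at $\gamma$, a locally maximal cut is computable in polynomial time from any one of:*

- *(a) the support of $y$;*
- *(b) any $x$ with $\|x-y\oslash v\|_\infty<\delta$, where $\delta>0$ depends only on $\gamma_0$, and $\delta=1/2$ if $\gamma_0\ge3/4$;*
- *(c) any independent set that meets every connected component of the support of $y$.*

*In particular, $\mathrm{STABLE}(\gamma)$ is PLS-complete for every fixed rational $\gamma\in(0,1)$.*

One graph serves for the whole interval, so an algorithm gains nothing by choosing where to stop. Item (b) shows that constant accuracy in the native state is already hard. Item (c) shows that the difficulty survives binarization by keeping one node from each component.

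**Corollary 1 (No Efficient Pursuit).** *Unless every problem in PLS is solvable in polynomial time, no polynomial-time algorithm returns, on all weighted graphs, a native state at $\ell_\infty$-distance less than $1/2$ from a stable fixed point at some $\gamma\in[0.9,0.99]$.*

For $\gamma\ge1$, nodes can be settled in order of decreasing weight. Below $1$, two effects combine to defeat this order.

**Sharing.** A clique of $h$ equally weighted nodes is stable, with its mass spread evenly. Each member can then be removed by a neighbor whose bias is only about $1/h$ of its own.

**Gain.** A node of bias $b$ cannot be kept out by neighbors whose total bias is less than $b/\gamma$. It can therefore control more total bias than it has. A binary tree of logarithmic depth turns this margin into any polynomial factor.

Together, these effects let one light node steer a much heavier clique. We use them to build *latches*, which store only verified improvements of a cut and must accept any such improvement offered by lighter nodes. A chain of latches then behaves like a counter with carries.

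Forcing logic gates by decreasing weights is a classical technique [15, 6], and widely separated scales are also used by Skopalik and Vöcking [16] for approximate equilibria of congestion games. The new step is to pass information from light nodes to heavy ones with a single coupling strength.

## 4 Loss of Convexity and Hardness without Weights

The weights in Theorem 2 have polynomially many bits, as is usual for PLS. One might hope to avoid hardness by restricting the weights or the degrees, or by staying close to the convex regime. All three restrictions together do not suffice (proof in Appendix C):

**Theorem 3 (Hardness at the Convexity Threshold).** *For every $\varepsilon>0$ there are a rational $\gamma\in(0,1)$ and an integer $\Delta$ such that $\mathrm{STABLE}(\gamma)$ is PLS-complete on unweighted graphs ($v=\mathbf 1$) with maximum degree at most $\Delta$ and $\gamma|\lambda_{\min}|\le1+\varepsilon$.*

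The input now contains no numbers. The proof encodes the weights in the depths of trees whose variables can be eliminated exactly. This is in the spirit of the chain gadgets of Deligkas, Fasoulakis and Ioannidis [10], which reduce coefficients to polynomial size. Unlike Theorem 2, this result concerns exact stable states and small $\gamma$.

## 5 Stable States as Equilibria of a Network Game

Let each node $i$ choose an effort $y_i\ge0$ and receive the payoff

$$v_iy_i-\tfrac12y_i^2-\gamma y_i\sum_{j\in N(i)}y_j .$$

This is the game of strategic substitutes of [12], with potential $-\mathcal E$. Its Nash equilibria are the solutions of (S1). Its stable equilibria are local maxima of the potential, and hence stable states.

The value $\gamma=1$ means that a neighbor's effort is a perfect substitute for one's own. Theorem 2 shows that any fixed imperfection makes stable equilibria PLS-hard to find. Table 1 summarizes the results.

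**Table 1: Complexity of finding a stable state.**

| Regime | Interpretation | Complexity |
|---|---|---|
| $\gamma\lvert\lambda_{\min}\rvert\le1$ | Convex energy | Polynomial |
| $\gamma\lvert\lambda_{\min}\rvert\le1+\varepsilon$ | Nearly convex energy | PLS-complete, even unweighted |
| Any fixed $\gamma<1$ | Imperfect substitutes | PLS-complete |
| $\gamma\ge1$ | Perfect substitutes or stronger | One greedy pass |

## 6 Conclusion

We have shown that γ-pursuit joins two easy local optimization problems through a range of PLS-complete ones, and that neither easy regime extends by a constant factor. These are worst-case results and do not contradict the experiments of [1]. They show that a guarantee of tracking a minimum must use further structure of the instances.

Two questions remain open. The degree of the polynomial in our main reduction grows like $1/(1-\gamma_1)$, so we do not settle the case where $\gamma\to1$ as $n$ grows. Nor do we settle the Assignment Problem, whose energy is convex for $\gamma\le1/2$.

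## A Proof of Theorem 1 (Tractable Regimes)

**The two easy regimes.** Let $\gamma\ge1$, and build a maximal independent set $M$ greedily by decreasing weight. Every $i\notin M$ has a neighbor $j\in M$ with $v_j\ge v_i$. Thus $y=v\odot\mathbf 1_M$ satisfies (S1), and $B_M=I$ gives (S2).

If $\gamma|\lambda_{\min}|\le1$, then $\mathcal E$ is convex. Rational convex quadratic programs are solvable exactly in polynomial time [17].

**Membership in PLS.** Call a set $S$ *feasible* if $B_S\succ0$ and $y^S:=B_S^{-1}v_S>0$. The empty set is feasible. Extend $y^S$ by zeros, and give $S$ the cost $\mathcal E(y^S)$, a rational of polynomial size.

If $y^S$ is not a stable state, then $(By^S)_i<v_i$ for some $i\notin S$. Raising $y_i$ by this difference strictly lowers the energy. From the resulting point $y$, we reach a feasible set by repeating the following move, where $T$ is the current support.

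- If $B_T\succ0$, move toward $B_T^{-1}v_T$ until it is reached or a coordinate vanishes.
- Otherwise, compute from $B_T$ a rational $u\ne0$ supported on $T$ with $u^TBu\le0$. It has entries of both signs, because $B\ge I$ entrywise. The energy is concave on the bounded segment $(y+\mathbb Ru)\cap\mathbb R^n_+$. Move to the better endpoint.

No move raises the energy, and each one either ends at a feasible set or shrinks the support. Each is a fractional-linear map of $y$ whose coefficients have polynomial size, so bit sizes stay polynomial. We thus obtain in polynomial time a feasible set of lower cost. ∎

## B Proof of Theorem 2 (Hardness below the Binarization Threshold)

We assume $\gamma_0\ge3/4$ until the last step. Fix a rational $\beta$ with

$$\frac12<\beta<\frac1{2\gamma_1}.$$

All biases will be integer powers of $\beta$. In a stable state $y$, call node $i$ *active* if $y_i>0$, and say that it exerts *pressure* $\gamma y_i$ on each neighbor. A *component* is a connected component of the active nodes.

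**Lemma 1 (Local Rules).** *Let $\gamma\in[3/4,\gamma_1]$. If all biases are powers of $\beta$, every stable state obeys the following rules.*

- **(R1)** *Adjacent nodes with different biases are not both active.*
- **(R2)** *Every component is a clique. In a component of size $k$ and bias $b$, each node exerts pressure at most $\gamma b$ and less than $b/k$.*
- **(R3)** *A node whose total received pressure is less than its bias is active.*

*Proof.* The three-node path has eigenvalue $-\sqrt2$, and $\gamma\sqrt2>1$. By (S2), the support contains no such induced path, so its components are cliques.

In a component with $\sum y_i=T$, (S1) gives $v_i=(1-\gamma)y_i+\gamma T\in(\gamma T,T]$. Since $\beta<2/3<\gamma$, these biases are all equal to some $b$. Then $y_i=b/(1+\gamma(k-1))$. This proves (R1) and (R2), and (R3) is immediate from (S1). ∎

**The counter.** Take an instance of Local Max-Cut of bit size $\nu$, with $m$ vertices and total weight $W$. Let $\Phi(z)\in\{0,\dots,W\}$ be the value of the cut $z\in\{0,1\}^m$. Let $\operatorname{succ}(z)$ be the result of the first improving vertex move, or $z$ if there is none. Define Fibonacci *gaps*

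$$g_L=g_{L-1}=1,\qquad g_\ell=g_{\ell+1}+g_{\ell+2},$$

where $L\ge2$ is chosen with $L=O(\nu)$ and $g_1>W$.

A *configuration* declares each of $L$ latches to be either *open*, or *closed* with a *content* in $\{0,1\}^m$. Let $c^\ell$ be the content of the last closed latch among $1,\dots,\ell$, or the zero vector if there is none. A cut $z$ is *admissible* for latch $\ell$ if

$$\Phi(z)\ge\Phi(c^{\ell-1})+g_\ell .$$

The *proposal* for latch $\ell$ is

$$p^\ell=c^{\ell+2}\quad(\ell\le L-2),\qquad p^\ell=\operatorname{succ}(c^{\ell-1})\quad(\ell=L-1,L).$$

**Lemma 2 (Carries).** *Suppose that a configuration satisfies:*

- **(L1)** *the content of every closed latch is admissible;*
- **(L2)** *every latch whose proposal is admissible is closed.*

*Then $c^{L-2}$ or $c^{L-1}$ is a locally maximal cut.*

*Proof.* If neither is, then latches $L-1$ and $L$ are closed by (L2). By (L1), $\Phi(c^\ell)$ is non-decreasing in $\ell$ and rises by at least $g_\ell$ at each closed latch. So if latches $\ell+1$ and $\ell+2$ are closed, then

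$$\Phi(p^\ell)=\Phi(c^{\ell+2})\ge\Phi(c^{\ell-1})+g_{\ell+1}+g_{\ell+2},$$

and latch $\ell$ is closed by (L2). By downward induction, latch $1$ is closed. This gives $\Phi(c^1)\ge g_1>W$, a contradiction. ∎

It remains to build a graph whose stable states enforce (L1) and (L2).

**Circuits and options.** Iterated addition and comparison of binary integers have fan-in-two circuits of logarithmic depth, constructible in polynomial time [18]. Hence so do $\Phi$ and $\operatorname{succ}$. Let $C_\ell(c,z)$ be such a circuit for the test $\Phi(z)\ge\Phi(c)+g_\ell$. By adding dummy gates, we ensure that every input feeds a gate. Let $r$ bound the number of *wires* (inputs and gate results) of each $C_\ell$.

An *option* of a wire assigns bits to that wire and to the at most two wires from which it is computed, in agreement with the truth table. An input wire thus has two options. For the final wire, we keep only the options that give it the value $1$. Two options of $C_\ell$ *conflict* if they disagree on some wire. A conflict-free choice of one option per wire is exactly an accepting computation.

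An option is *proposed* if it agrees with the computation of $C_\ell(c^{\ell-1},p^\ell)$. Proposed options never conflict. If $p^\ell$ is admissible, every wire has a proposed option. Otherwise the final wire has none.

**Formulas.** Latch $\ell$ has $2m$ Boolean *outputs* $o_{\ell,i,b}$, with $i\le m$ and $b\in\{0,1\}$. Any values of the outputs define a configuration: latch $\ell$ is closed if $o_{\ell,1,0}\vee o_{\ell,1,1}$ holds, and its content is then $(o_{\ell,i,1})_{i\le m}$. We need two kinds of Boolean functions of the outputs.

- For each option $c_i=b$ of an input wire $c_i$ of $C_\ell$, its *veto* is true when $c^{\ell-1}_i\ne b$. It reads only latches $1,\dots,\ell-1$.
- For each option of $C_\ell$, its *driver* is true when the option is not proposed. It reads only latches of index at most $\ell+2$.

Selecting the last closed latch takes logarithmic depth, so all these functions have depth $O(\log\nu)$. Unfold each one into its own formula, a tree of NOR gates with at most two inputs each. A gate without inputs is the constant $1$. Let $D=O(\log\nu)$ bound the depths of the formulas, and let $F=\nu^{O(1)}$ be their total number of gates.

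**Parameters.** The numbers $r,D,F$ are now fixed. Choose, in this order:

- the largest power $\eta$ of $\beta$ with $2m\eta\le1/2$;
- the largest power $\theta$ of $\beta$ with $F\beta^{-D-1}\theta\le\eta/2$;
- the smallest even $d$ with $(2\beta)^d\ge4r/(\eta\theta^3)$.

The last choice is possible because $2\beta>1$. Put

$$V_\ell=\theta^\ell,\qquad s=2^d,\qquad \sigma=\theta^3\beta^d,\qquad h=\lceil1/\sigma\rceil .$$

Since $h\le2/\sigma$, we have

$$rh/s\le\eta/2. \tag{1}$$

**The graph.** For each latch $\ell$, we create the following nodes and edges, and no others.

1. *Tokens.* Each wire of $C_\ell$ has a *token*, which is a clique of nodes of bias $V_\ell$. It consists of $h$ *idle* nodes, together with a *group* of $s$ nodes for each option of the wire. The groups of conflicting options are completely joined.

2. *Outputs.* The node $o_{\ell,i,b}$ has bias $\eta V_\ell$. It is joined to all idle nodes of the latch, and to the group of the option $z_i=1-b$ of the input wire $z_i$.

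3. *Formulas.* Each NOR gate is a node joined to its inputs. The root of a veto has bias $V_\ell/\beta$ and is joined to the whole group of its option. The root of a driver has bias $\theta^3V_\ell$. Every other gate has $1/\beta$ times the bias of the gate that it feeds.

4. *Amplifiers.* The root of each driver is also the root of a new complete binary tree of depth $d$, in which a child has $\beta$ times the bias of its parent. The $s$ leaves, called *signals*, have bias $\sigma V_\ell$. They are joined by a perfect matching to the group of the driver's option.

Both $1/\eta$ and $1/\theta$ are polynomial in $\nu$, so $d=O(\log\nu/\log(2\beta))$. Also $h\le s$ by (1). The graph and the binary encodings of its biases therefore have polynomial size.

Consider a gate that reads an output of latch $k$. It lies in a veto of a latch $\ell\ge k+1$ or in a driver of a latch $\ell\ge k-2$. Its bias is therefore at most $\beta^{-D-1}\theta V_k$. By the choice of $\theta$,

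$$\text{the gates reading an output of latch }k\text{ have total bias at most }\eta V_k/2. \tag{2}$$

Now fix $\gamma\in[\gamma_0,\gamma_1]$ and a stable state, and read "active" as "true". The outputs then define a configuration.

**Lemma 3 (Gates).** *Every formula is evaluated correctly. The parent of a signal is active exactly when the signal's option is proposed.*

*Proof.* Regard each amplifier node other than the root and the leaves as a NOR gate whose only input is its parent. Every gate has smaller bias than its inputs, by construction and (2). So by (R1) it is inactive if some input is active.

Suppose that no input is active. If the gate is a veto root, its other neighbors lie in one clique of bias $V_\ell$. By (R2), they exert total pressure less than $V_\ell<V_\ell/\beta$. Any other gate, of bias $b$, has at most two other neighbors, each of bias $\beta b$. They exert pressure at most $2\beta\gamma b<b$. In both cases the gate is active by (R3).

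Finally, the parent of a signal lies at the odd depth $d-1$, so it carries the negation of the driver. ∎

**Lemma 4 (Latches).** *The configuration satisfies (L1) and (L2). Moreover, every inactive output is adjacent to all nodes of some component.*

*Proof.* Fix a latch $\ell$ and write $V=V_\ell$. The neighbors of an idle node are the rest of its token and the $2m$ outputs. These outputs exert total pressure at most $V/2$. By (R3), every token therefore contains an active node. The active nodes of a token lie in one component, so by (R2) they exert total pressure less than $V$ on any node.

No component meets two tokens of the latch. Otherwise, one of the tokens that it meets holds at most half of its nodes. The idle nodes of that token have no neighbors in other tokens, so they are outside this clique and hence inactive. But they receive pressure less than $V/2+V/2$, contradicting (R3).

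Together with (R1), this shows that the active nodes of each token form a component. Call an option active if its group contains an active node. Active options of different wires do not conflict.

*Case 1: no idle node of the latch is active.* Every wire then has an active option. An input wire has exactly one, because it must agree with an active option of a gate that it feeds. The active options thus give an accepting computation of $C_\ell(c,z)$ for a unique pair $(c,z)$. By Lemma 3 and (R1), the vetoes force $c=c^{\ell-1}$. So $z$ is admissible.

The output $o_{\ell,i,1-z_i}$ is adjacent to the whole component in the token of $z_i$, and is inactive by (R1). The output $o_{\ell,i,z_i}$ receives pressure only from the gates that read it, and is active by (2) and (R3). The latch is therefore closed with content $z$, and all the claims hold for it.

*Case 2: some idle node of the latch is active.* By (R1), all outputs of the latch are inactive, so it is open. Each idle node now receives pressure only from its own token, so all idle nodes are active. By (R2), every node of a token exerts pressure less than $V/h\le\sigma V$.

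Take an option that is not proposed. By Lemma 3, the parents of its signals are inactive. Each of these signals receives pressure less than its bias $\sigma V$, so it is active. By (R1), the whole group of the option is inactive.

Suppose now that $p^\ell$ is admissible, and consider a node in the group of a proposed option. All its neighbors outside its token are inactive:

- conflicting options are not proposed;
- its signal has an active parent;
- its veto, if it has one, is false;
- the outputs are inactive.

So the node is active by (R3). Every token therefore has at least $s$ active nodes. By (R2) and (1), the idle nodes of the latch exert total pressure less than $rhV/s\le\eta V/2$ on each output.

Let $b=p^\ell_1$. The only group adjacent to $o_{\ell,1,b}$ is inactive. By (2), this output receives total pressure less than $\eta V$, so it is active. This is a contradiction.

Hence $p^\ell$ is not admissible, which proves (L2). The final wire then has no proposed option, so its component consists of idle nodes. All of them are adjacent to every output of the latch. ∎

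**Decoding.** By Lemmas 2 and 4, the set of active outputs yields two cuts, one of which is locally maximal. This proves (a).

By (R1) and (2), an active output is a component on its own, so it has $y_i/v_i=1$. An inactive output has $y_i/v_i=0$. Rounding proves (b) with $\delta=1/2$.

An independent set that meets every component contains all active outputs. By Lemma 4, it contains no inactive output. This proves (c).

**Removing the assumption $\gamma_0\ge3/4$.** Let $k=\lceil3/\gamma_0\rceil$ and

$$\gamma'=\frac{k\gamma}{1+\gamma(k-1)} .$$

The map $\gamma\mapsto\gamma'$ sends $[\gamma_0,\gamma_1]$ onto a closed subinterval of $[3/4,1)$. Build the graph $A$ for that subinterval. Replace each node by a clique of $k$ copies with the same bias, and join the cliques of adjacent nodes completely.

In the new graph, (S1) gives

$$(1-\gamma)y_i=\max\Big(0,\;v_i-\gamma\sum_{j\in N(i)\cup\{i\}}y_j\Big),$$

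so all copies of a node have the same value. On vectors of this form, the new Hessian acts as $(1+\gamma(k-1))(I+\gamma'A)$. The common values, multiplied by $1+\gamma(k-1)$, therefore form a stable state of the original graph at $\gamma'$.

Items (a) and (c) follow by projection. Each copy of an active output has native value at least $1/k$, so (b) holds with $\delta=1/(2k)$. Membership in PLS is Theorem 1. ∎

## C Proof of Theorem 3 (Hardness at the Convexity Threshold)

We reduce from $\mathrm{STABLE}(3/4)$. Let $(B,v)$ be an instance. Rescaling $v$ only rescales the stable states, so we may assume that $v$ is dyadic and $\|v\|_2\le1/20$.

**Step 1: a sparse form with bounded coefficients.** For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^n$, put

$$\phi(\xi)=4^{-J}\big(\xi'^TB\xi'-2\xi_0v^T\xi'\big).$$

Using binary expansions, write $\phi$ as a sum of polynomially many monomials $\varsigma2^{-k}\xi_i\xi_j$, with $\varsigma=\pm1$ and $k\ge2J$. Take the least $J\ge2$ for which $2^J$ is at least twice the number of monomials.

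Give each $\xi_i$ a complete binary tree of depth $J$. Assign to each monomial two leaves of its own, in the trees of $\xi_i$ and $\xi_j$. Deepen one of them by repeatedly splitting it into two children and moving to one child, until the two depths sum to $k$.

Each non-root node $a$ gets a real variable $u_a$, and the root carries $\xi_i$. Define

$$\bar u_a=2^{-\operatorname{depth}(a)}\xi_i,\qquad e_a=u_a-\bar u_a,\qquad r_a=u_a-\tfrac12u_{\operatorname{parent}(a)} .$$

Then $r_a=e_a-\frac12e_{\operatorname{parent}(a)}$, where $e=0$ at the roots. Let

$$Q(\xi,u)=\sum_ar_a^2+\frac12\sum_{\{a,b\}}(r_a+r_b)^2+\frac13\sum_{\text{monomials}}\big(u_a^2+4\varsigma u_au_b+u_b^2\big).$$

The second sum runs over sibling pairs whose parent is not a root. In the third sum, $a$ and $b$ are the leaves of the monomial. The matrix of $12Q$ is integral, and its absolute row sums are bounded by an absolute constant.

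For a non-root node $f$ with children $a,b$, expansion gives

$$e_f^2+r_a^2+r_b^2+\tfrac12(r_a+r_b)^2=e_a^2+e_b^2+\tfrac12(2e_f-e_a-e_b)^2 .$$

The first two sums of $Q$ therefore telescope to

$$\sum_{\text{leaves }a}e_a^2+\frac12\sum_f(2e_f-e_a-e_b)^2 .$$

For each monomial, the function $e_a^2+e_b^2+\frac13(u_a^2+4\varsigma u_au_b+u_b^2)$ is strictly convex in $(u_a,u_b)$. Its minimum is $\varsigma\bar u_a\bar u_b$, attained at $e_a=-\varsigma\bar u_b/2$ and $e_b=-\varsigma\bar u_a/2$. The remaining squares vanish when unused leaves have $e=0$ and each internal error is the average of its children's errors.

Thus $Q$ is strictly convex in $u$, and $\min_uQ(\xi,u)=\phi(\xi)$. All leaves have depth at least $2$, so the minimizer has $|e_a|\le\|\xi\|_\infty/8$ and

$$|u_a|\le\tfrac58\|\xi\|_\infty . \tag{3}$$

**Step 2: non-negative entries and a uniform bias.** Substitute $u_a=z_a^+-z_a^-$, and let $Y=(\xi,z)$. Let $\hat Q$ be the integer matrix of $12Q$ in these coordinates. Let the integer $C\ge3$ be an absolute constant bounding its absolute row sums.

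Partition the coordinates into *cells*. One cell is $\{\xi_0\}$. The others are the pairs $\{z_a^+,z_a^-\}$, with each $\xi_i$, $i\ge1$, added to the cell of the first child of its root. Let $\mu_g$ be the sum of the coordinates in cell $g$.

Fix an integer $\rho\ge8C^2$. For distinct cells $g,g'$, put $P_{gg'}=C$ if $\hat Q$ has a nonzero entry between them, and $P_{gg'}=0$ otherwise. Choose the diagonal so that $P\mathbf 1=\rho\mathbf 1$. The off-diagonal row sums are at most $3C^2$, so $P$ is strictly diagonally dominant and $P\succeq12I$. Define $K$ by

$$\Psi(Y):=(\mu-\mathbf 1)^TP(\mu-\mathbf 1)+12Q=Y^TKY-2\rho\mathbf 1^TY+\text{const}.$$

Each entry of $K$ is the corresponding entry of $\hat Q$ plus the entry of $P$ for the two cells. Hence $K$ is a symmetric non-negative integer matrix, and

$$K_{\alpha\alpha}\ge k_0:=\rho-4C^2\ge\rho/2,\qquad K\mathbf 1\le4\rho\mathbf 1,\qquad K\succeq-CI. \tag{4}$$

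**Lemma 5.** *If $Y=(\xi,z)$ is a stable state of $(K,\rho\mathbf 1)$, then $\xi_0>0$ and $\xi'/\xi_0$ is a stable state of $(B,v)$.*

*Proof.* For fixed $\xi$, the variables $z$ are in affine bijection with $u$ and the sums $\mu_g$, $g\ne\{\xi_0\}$. Minimizing over these separately gives

$$\Psi(Y)=G(\xi)+\|z-Z(\xi)\|_H^2,\qquad G(\xi)=\kappa(\xi_0-1)^2+12\phi(\xi).$$

Here $Z$ is affine, $H\succ0$, and $\kappa\ge12$ is a Schur complement of $P$.

At $z=Z(\xi)$, diagonal dominance gives $|\mu_g-1|\le|\xi_0-1|$ for all $g$. Let $\xi^*=(1,0,\dots,0)$. If $\|\xi-\xi^*\|_\infty\le1/10$, then (3) yields

$$2Z_a^\pm(\xi)\ge1-\tfrac1{10}-\tfrac1{10}-\tfrac58\cdot\tfrac{11}{10}>0. \tag{5}$$

In particular, $Y^*=(\xi^*,Z(\xi^*))$ is non-negative. Condition (S1) then gives $\nabla\Psi(Y)\cdot(Y-Y^*)\le0$. The term $\|z-Z(\xi)\|_H^2$ contributes twice its value to this product, so $\nabla G(\xi)\cdot(\xi-\xi^*)\le0$. With $t=\xi_0-1$, this reads

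$$\tfrac{\kappa4^J}{12}\,t^2+\xi'^TB\xi'\le(1+2t)\,v^T\xi' .$$

Let $R=\|\xi-\xi^*\|_2$. Since $\xi'\ge0$, the left side is at least $R^2$. The right side is at most $(R+R^2)/20$. Thus $R\le1/19$, so $\xi_0>0$, and $Z(\xi)>0$ by (5).

By (S1), $z$ minimizes the strictly convex function $\Psi(\xi,\cdot)$ over $z\ge0$. Hence $z=Z(\xi)$ and $\nabla_\xi\Psi=\nabla G$. This gives (S1) for $\xi'/\xi_0$.

Finally, all coordinates of $z$ lie in the support. Perturb $\xi'$ by any $\zeta$ supported on $\operatorname{supp}(\xi')$, while keeping $z=Z(\xi)$. The form $K$ takes the value $12\cdot4^{-J}\zeta^TB\zeta$ on this direction. So (S2) for $Y$ gives (S2) for $\xi'/\xi_0$. ∎

**Step 3: realizing $K$ by a graph.** We use a standard family of Cayley graphs. Let $q>\max(256,4\rho)$ be a power of two. For $\omega\in\mathbb F_q\setminus\{0\}$, let $\Gamma_\omega$ be the Cayley graph of $\mathbb F_q^2$ with generators $\{(t,t^3+\omega):t\in\mathbb F_q\}$. These graphs are simple, $q$-regular and pairwise edge-disjoint.

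Their eigenvalues on the non-constant characters are $\pm\sum_t(-1)^{\operatorname{Tr}(at+bt^3)}$, with $(a,b)\ne0$. This sum is zero if $b=0$. Otherwise its square is

$$\sum_\tau(-1)^{\operatorname{Tr}(a\tau+b\tau^3)}\sum_t(-1)^{\operatorname{Tr}((b\tau+b^2\tau^4)t^2)}\le4q,$$

because the inner sum vanishes except at the at most four roots of $b\tau+b^2\tau^4$. So these eigenvalues have modulus at most $2\sqrt q$.

Give each coordinate $\alpha$ of $Y$ a block of nodes indexed by $\mathbb F_q^2$. Fix an order on the graphs $\Gamma_\omega$. Let the $(\alpha,\alpha')$ block of $\tilde A$ be the adjacency matrix of the union of the first $(K-k_0I)_{\alpha\alpha'}$ of them. By (4), $\tilde A$ is the adjacency matrix of a simple graph of maximum degree at most $\Delta=4\rho q$.

Put $\gamma=1/(qk_0)$. On block-constant vectors, $I+\gamma\tilde A$ acts as $K/k_0$. Their orthogonal complement is invariant, and on it

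$$\|\gamma\tilde A\|\le\frac{4\rho\cdot2\sqrt q}{qk_0}\le\frac{16}{\sqrt q}<1 .$$

Let $y$ be a stable state of $(I+\gamma\tilde A,\mathbf 1)$, and let $\bar y\ge0$ be obtained by averaging $y$ over each block. By (S1),

$$0\ge\nabla\mathcal E(y)\cdot(y-\bar y)=(y-\bar y)^T(I+\gamma\tilde A)(y-\bar y),$$

so $y=\bar y$. Its block values, multiplied by $\rho/k_0$, form a stable state of $(K,\rho\mathbf 1)$. Lemma 5 then gives a stable state of $(B,v)$.

By (4), $I+\gamma\tilde A\succeq-(C/k_0)I$, so $\gamma|\lambda_{\min}(\tilde A)|\le1+2C/\rho$. Choose $\rho\ge2C/\varepsilon$. The constants $\rho,q,\gamma,\Delta$ then depend only on $\varepsilon$, and the reduction runs in polynomial time. Membership in PLS is Theorem 1. ∎
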